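# Belief Propagation on Patch Potential Models: When Is the State-Preserving Fixed Point More Accurate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knoll and Pernkopf (2019, Thm. 6) state that, in a well-behaved parameter region of a patch potential model, the state-preserving fixed point of belief propagation has more accurate marginals than the biased one. We show that this is false in its printed generality, and we give a short proof of a corrected statement. The proof shows that the biased fixed point lies above all others and then applies Markov's inequality. Under the original assumption that the marginals are a weighted combination of the fixed points, the conclusion follows whenever the fixed points at or below the state-preserving one carry more than half of the weight. This condition is automatic for the symmetric model that Knoll and Pernkopf study, and the constant one half is optimal.

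## 1 INTRODUCTION

On a graph with loops, belief propagation (BP) may have several fixed points, each with its own estimate of the marginals and of the partition function. For attractive models, the best estimate of the partition function comes from the global minimum of the Bethe free energy (Ruozzi, 2012). It is natural to ask whether the best marginals are found there too.

Knoll and Pernkopf (2019), hereafter KP, introduced patch potential models to study this question; see also Knoll (2022, Ch. 7). Their main answer is their Thm. 6. It says that, inside a region called (II), the state-preserving fixed point $p$ has a smaller marginal error than the biased fixed point $q$, whichever has the lower free energy. KP work under the replica symmetry breaking (RSB) assumption. They expand both errors in Bethe partition functions and pairwise mismatches, and then compare the expansions.

Our results are as follows.

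(i) One order lemma and Markov's inequality replace this comparison. They prove the claim variable by variable, with an explicit gap, under a weight condition that symmetric models in (II) satisfy.

(ii) A second sufficient condition covers any number of patches without symmetry or RSB.

(iii) Some added condition is unavoidable, because the printed statement fails for two patches of unequal size.

**We therefore do not prove Thm. 6 of KP at its printed strength: we refute it and prove corrected versions.** No theorem of KP is used. Their appendix was not available to us, so our comparison is with the route laid out in their main text.

Secs. 2 and 3 fix the notation and the models. Sec. 4 states the assumptions and the claim of KP. Sec. 5 presents the results, and Sec. 6 concludes. All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 PROBABILISTIC GRAPHICAL MODELS

Let $\mathcal G=(\mathbf X,\mathbf E)$ be a finite simple graph with $N$ nodes and neighborhoods $\partial(i)$. We consider attractive models

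$$P(\mathbf x)\propto\exp\Big(J\sum_{(i,j)\in\mathbf E}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x_i\in\{-1,+1\},\quad J>0 .$$

A singleton marginal is identified with its mean. Inequalities between vectors are componentwise.

### 2.2 BELIEF PROPAGATION

BP updates positive messages by

$$\mu_{ij}(x_j)\ \propto\ \sum_{x_i}e^{Jx_ix_j+\theta_ix_i}\prod_{l\in\partial(i)\setminus j}\mu_{li}(x_i).\tag{1}$$

The pseudomarginals are

$$\tilde P_i\propto e^{\theta_ix_i}\prod_{l\in\partial(i)}\mu_{li}(x_i),\qquad 
\tilde P_{ij}\propto e^{Jx_ix_j}\,\frac{\tilde P_i(x_i)\,\tilde P_j(x_j)}{\mu_{ji}(x_i)\,\mu_{ij}(x_j)} .$$

At a fixed point $k$, the marginals of $\tilde P_{ij}$ are $\tilde P_i$ and $\tilde P_j$, and we write $m^k$ for the vector of means. A fixed point is *stable* if BP converges to it from every initialization in some neighborhood.

With $u_{ij}=\frac12\ln\big(\mu_{ij}(+1)/\mu_{ij}(-1)\big)$, the update becomes

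$$u_{ij}\leftarrow f(h_{ij}),\qquad h_{ij}=\theta_i+\sum_{l\in\partial(i)\setminus j}u_{li},\qquad f(h)=\operatorname{atanh}(\tanh J\tanh h).\tag{2}$$

Since $f$ is increasing, BP preserves order. In particular:

**(M)** If BP maps $u$ to a vector $\ge u$, then all iterates started at $u$ remain $\ge u$.

### 2.3 BETHE APPROXIMATION

The Bethe free energy $\mathcal F_B$ is the average energy under the pseudomarginals, minus the entropies of all $\tilde P_i$, plus the mutual informations of all $\tilde P_{ij}$. The Bethe partition function at the fixed point $k$ is $\mathcal Z_B^k=\exp(-\mathcal F_B^k)$.

## 3 MODEL SPECIFICATIONS

**Definition 1** (KP). A *patch potential model* is an attractive model whose nodes are partitioned into connected patches, each with constant field $+\theta$ or $-\theta$, where $\theta>0$.

We assume that both signs occur. A variable is *flipped* if its mean and its field have opposite signs. A fixed point is *state-preserving* if it flips no variable, and *biased* towards $+1$ or $-1$ if all its means have that sign.

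Throughout, $p$ is a stable state-preserving fixed point and $q$ is a stable fixed point biased towards $+1$. A stable fixed point biased towards $-1$, if there is one, is called $r$. We abbreviate $p_i=m_i^p$, and likewise for $q$ and $r$. Exchanging the two states turns every result about $q$ into one about $r$.

A model is *symmetric* if some automorphism $\sigma$ of $\mathcal G$ satisfies $\theta_{\sigma(i)}=-\theta_i$ for all $i$.

**Example 1** (KP). A square grid is divided into two halves with fields $+\theta$ and $-\theta$. The reflection that exchanges the halves makes this model symmetric.

**Example 2.** Patch $A$ is a clique on $110n$ nodes with field $+\theta$. Patch $B$ is a clique on $100n$ nodes with field $-\theta$. Each patch is split into five equal groups, and the $g$-th group of $A$ is completely joined to the $g$-th group of $B$. We take $J=1/(50n)$ and $\theta\in[0.39,0.44]$.

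## 4 FIXED POINT BEHAVIOR

### 4.1 COMBINATION OF FIXED POINTS

Like KP, we discard unstable fixed points and write $\mathbf S$ for the finite set of stable ones. The RSB assumption (Mézard et al., 1987; KP, Eq. 15) represents the exact means as

$$m=\sum_{k\in\mathbf S}w_k\,m^k,\qquad w_k=\frac{\mathcal Z_B^k}{\sum_{l\in\mathbf S}\mathcal Z_B^l}.\tag{RSB}$$

This is a postulate, as both KP and Watanabe (2026, Sec. 1.3) point out, and the error formulas of KP rest on it. The reference vector $m$ can thus be read either as the combination in (RSB) or as the vector of true means. Our counterexample covers both readings.

### 4.2 SOLUTION SPACE

KP (Def. 2) delimit region (II) by two threshold conditions:

- **(T1)** Each patch, taken in isolation, has multiple fixed points.
- **(T2)** For all pairs of patches, if one is flipped, then the other has a unique fixed point under its effective field $\tilde\theta_i=\theta_i+\sum_j u_{ji}$. The sum runs over the neighbors of $i$ outside its patch.

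They interpret this region as the one without disordered solutions, in which a flipped patch prevents the other from flipping. Their Thm. 6 also presupposes a single state-preserving fixed point. We make this precise as follows:

- **(R1)** At every $k\in\mathbf S$, the means within each patch have one strict sign, and only $p$ is state-preserving.
- **(R2)** No $k\in\mathbf S$ flips two patches.

Our two corollaries take (R1) and (R2) as the meaning of region (II); we do not derive them from (T1) and (T2). Thms. 2 and 3 need none of the four conditions. The counterexample satisfies all four.

### 4.3 APPROXIMATION ACCURACY

In terms of means, the marginal error used by KP is

$$E_P(k)=\frac1{2N}\sum_i(m_i^k-m_i)^2 .$$

They restrict attention to models in which $m$ is state-preserving and assert the following.

**Claim** (KP, Thm. 6). *Every patch potential model in region (II) satisfies $E_P(p)/E_P(q)<1$.*

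## 5 THEORETICAL ANALYSIS

### 5.1 ORDER OF THE FIXED POINTS

**Lemma 1** (Maximality). *In an attractive model with arbitrary fields, let $q$ be a stable fixed point with all $q_i\ge0$. Then $m^k\le q$ for every fixed point $k$.*

In particular, at most one stable fixed point is biased towards each state.

The tools behind the lemma are known. Extremal fixed points of monotone BP are used by Perugini and Ricci-Tersenghi (2017). Dembo and Montanari (2010) and Koehler (2019) combine monotonicity with concavity when all fields are nonnegative, and our scaling step is the classical one for concave operators (Krasnosel'skii, 1964).

To admit fields of both signs, we reparameterize around $q$ (Wainwright et al., 2003). We use the centered coordinates of the loop series, where the same sign condition on the means appears (Sudderth et al., 2008). The edge coefficients that arise are those of Watanabe and Fukumizu (2009).

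### 5.2 MARGINAL ACCURACY

By Lemma 1, every difference $q_i-m_i^k$ is nonnegative, so Markov's inequality applies.

**Theorem 2** (Error Ratio). *Consider a patch potential model and assume (RSB). Let $W$ be the total weight of all $k\in\mathbf S$ with $m^k\le p$. Then, for every $i$,*

$$(q_i-m_i)^2-(p_i-m_i)^2\ \ge\ (2W-1)(q_i-p_i)^2 .\tag{3}$$

*In particular, $E_P(p)/E_P(q)<1$ whenever $W>1/2$.*

**Corollary 2.1** (Two Patches). *Assume (RSB), (R1) and (R2) for a model with two patches. Then $W=1-w_q$. Hence $E_P(p)<E_P(q)$ whenever $\mathcal Z_B^q<\sum_{k\ne q}\mathcal Z_B^k$.*

**Corollary 2.2** (Example 1). *Assume (RSB), (R1) and (R2) for a symmetric model. Then*

$$E_P(q)-E_P(p)\ \ge\ \frac{w_p}{2N}\sum_i(q_i-p_i)^2\ >\ 0 .$$

These corollaries locate the difference between the two kinds of accuracy. To give the best partition function, $q$ only needs the largest weight. To match the marginals of $p$, it needs at least half of the total weight. In a symmetric model this is impossible, because its mirror image $r$ weighs just as much.

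When the pseudomarginals are close to $\pm1$, one can do without (RSB). It then suffices to add a margin to KP's assumption that $m$ is state-preserving.

**Theorem 3** (Margin). *Let $N_-$ variables of a patch potential model have negative field, and let $0<\varepsilon<N_-/N$. Suppose that $|p_i|\ge1-\varepsilon$ and $q_i\ge1-\varepsilon$ for all $i$, and that $m_i\le-\varepsilon$ whenever $\theta_i<0$. Then $E_P(p)<E_P(q)$, under either reading of $m$.*

### 5.3 NECESSITY OF AN ADDITIONAL CONDITION

**Theorem 4** (Counterexample). *Fix either reading of $m$. For infinitely many $n$ there is a $\theta$ such that Example 2 satisfies (T1), (T2), (R1) and (R2), the vector $m$ is state-preserving, and*

$$E_P(p)/E_P(q)>1 .$$

*Moreover, the constant $1/2$ in Thm. 2 cannot be lowered.*

The failure occurs where $p$ and $q$ have comparable weight. There, patch $B$ is more strongly polarized at $p$ than at $q$. So $q$ can hold slightly more than half of the weight while the combined mean on $B$ is still negative. The two readings may require different values of $\theta$; we do not claim that they coincide at finite $n$.

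## 6 CONCLUSION

Under the RSB assumption, the advantage of the state-preserving fixed point follows from the maximality of the biased one and Markov's inequality. This proves KP's conclusion for symmetric models satisfying (R1) and (R2), and for every model with $W>1/2$. Membership in region (II) alone does not suffice.

One case remains open. If KP's "all pairs of patches" is weakened to adjacent pairs, symmetric models with more than two patches become admissible. We cover these only under the hypotheses of Thm. 2 or Thm. 3.

## APPENDIX

Secs. A.1 and A.2 contain the entire proof of the corrected theorem. The counterexample in Sec. A.5 is not needed for it.

### A.1 PROOF OF LEMMA 1

Let $\mu^q$ be the messages at $q$. Every positive message can be written uniquely as

$$\mu_{ij}(x)\ \propto\ \mu^q_{ij}(x)\,\big(1+c_{ij}(x-q_j)\big).$$

The coordinate $c_{ij}$ ranges over an open interval containing $0$ and increases with $u_{ij}$.

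Since $(x-q_i)^2=1-q_i^2-2q_i(x-q_i)$, multiplying two such factors at node $i$ combines their coordinates by

$$c\oplus c'=\frac{c+c'-2q_i\,cc'}{1+(1-q_i^2)\,cc'} .$$

This operation adds log-ratios, so it is associative and increasing, with neutral element $0$.

After division by $\mu_{ij}^q$, the sum in (1) becomes a conditional expectation given $x_j$ under $\tilde P^q_{ij}$. It sends $x_i-q_i$ to $\beta_{ij}(x_j-q_j)$, where $\beta_{ij}=\operatorname{Cov}_q(X_i,X_j)/(1-q_j^2)$ is positive because $J>0$. Thus BP is the monotone map

$$T(c)_{ij}=\beta_{ij}\bigoplus_{l\in\partial(i)\setminus j}c_{li},\qquad T(0)=0,$$

and the mean at node $i$ equals $q_i+(1-q_i^2)\bigoplus_{l\in\partial(i)}c_{li}$.

Let $0<\varepsilon\le1$. As $q_i\ge0$, the formula for $\oplus$ gives $\varepsilon c\oplus\varepsilon c'\ge\varepsilon(c\oplus c')$ for $c,c'\ge0$. By induction on the number of terms, $T(\varepsilon c)\ge\varepsilon T(c)$ for all vectors $c\ge0$.

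Now let $c$ be any fixed point and put $c^+=\max(c,0)$. Then

$$T(\varepsilon c^+)\ \ge\ \varepsilon T(c^+)\ \ge\ \varepsilon\max\big(T(c),T(0)\big)=\varepsilon c^+ .$$

By (M), BP started at $\varepsilon c^+$ stays at or above $\varepsilon c^+$. By stability, it converges to $0$ if $\varepsilon$ is small. Hence $c^+=0$, and the means at $c$ are at most $q$. ∎

### A.2 PROOF OF THEOREM 2

By Lemma 1, all terms of the following sum are nonnegative. Keeping those with $m^k\le p$ gives

$$q_i-m_i=\sum_kw_k(q_i-m_i^k)\ \ge\ W(q_i-p_i).$$

Since $q_i-p_i\ge0$,

$$(q_i-m_i)^2-(p_i-m_i)^2=(q_i-p_i)\big[2(q_i-m_i)-(q_i-p_i)\big]\ \ge\ (2W-1)(q_i-p_i)^2 .$$

For $W>1/2$, sum over $i$ and note that $q_i>0\ge p_i$ on a negative patch. ∎

### A.3 PROOFS OF COROLLARIES 2.1 AND 2.2

With two patches, (R1) and (R2) imply that every element of $\mathbf S$ other than $p$ is biased. Lemma 1 and its mirror version give $\mathbf S\subseteq\{p,q,r\}$, with $r\le p$ if $r$ exists. Hence $W=1-w_q$, which proves Cor. 2.1.

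In a symmetric model, applying $\sigma$ and exchanging the states maps $q$ to a stable fixed point $r$ with $w_r=w_q$. Now $q$ flips every negative patch and $r$ flips every positive patch, so (R2) leaves exactly two patches. Therefore $2W-1=1-2w_q=w_p$, and (3) gives Cor. 2.2. ∎

### A.4 PROOF OF THEOREM 3

Put $\Delta_i=(q_i-m_i)^2-(p_i-m_i)^2=(q_i-p_i)(q_i+p_i-2m_i)$.

If $\theta_i<0$, the two factors are at least $2(1-\varepsilon)$ and $\varepsilon$. If $\theta_i>0$, Lemma 1 gives $\Delta_i\ge0$ when $m_i\le p_i$; otherwise $\Delta_i\ge-(m_i-p_i)^2\ge-\varepsilon^2$. Since $N_->\varepsilon N$,

$$\sum_i\Delta_i\ \ge\ \varepsilon\big[2(1-\varepsilon)N_--\varepsilon(N-N_-)\big]>0 .\qquad∎$$

### A.5 PROOF OF THEOREM 4

Throughout, $n$ is large and all error terms are uniform in $\theta\in[0.39,0.44]$. From (2), uniformly in $h$,

$$|f|<J,\qquad f(h)=J\tanh h+O(J^3),\qquad f'(h)=J(1-\tanh^2h)+O(J^3).$$

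The limiting equations for the means $a$ on $A$ and $b$ on $B$ are

$$a=\tanh(2.2a+0.4b+\theta),\qquad b=\tanh(2b+0.44a-\theta).\tag{4}$$

We also use the following bound, whose left side is maximal at $\tanh^2t=6/11$:

$$2.2\tanh t-t<0.68\qquad(t\ge0).\tag{5}$$

**Step 1: three stable fixed points.** Give $(A,B)$ one of the sign patterns $(+,-)$, $(+,+)$, $(-,-)$, and let $\eta_i$ be the sign of node $i$. Consider the box $0.7\le\eta_iu_{ij}/J\le1$.

On this box $\eta_ih_{ij}\ge1.25$. The worst case is patch $B$ under $(+,+)$, where the lower bound is $2.44\cdot0.7-0.44-O(1/n)$. We have $\tanh1.25>0.84$, and all degrees are at most $2.6/J$. So BP maps the box into the smaller box with lower end $0.84$. It is a contraction in the maximum norm, with constant below $2.6(1-0.84^2)<0.8$.

Each of the three boxes therefore contains exactly one fixed point, which is stable and continuous in $\theta$. We call these $p$, $q$ and $r$. By uniqueness they are invariant under the automorphisms preserving the patches, which act transitively on $A$ and on $B$.

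The same estimates show that (4) has exactly one solution with $|a|,|b|\ge0.7$ for each of the three patterns. We call these $p^*$, $q^*$ and $r^*$. Reinserting $|a|,|b|\ge0.84$ into (4) gives $|a|,|b|\ge\tanh1.6>0.92$.

Take such a solution and set $u_{ij}/J$ to $a$ for $i\in A$ and to $b$ for $i\in B$. One update moves $u/J$ by $O(1/n)$. By contraction, the means of $p,q,r$ are within $O(1/n)$ of $p^*,q^*,r^*$.

**Step 2: there are no others.** The means $y_i$ of any fixed point satisfy

$$\operatorname{atanh}y_i=\theta_i+J\sum_{l\in\partial(i)}y_l+O(1/n).$$

Let $\omega_A$ and $\omega_B$ be the oscillations (maximum minus minimum) of $y$ on the two patches. Then

$$\omega_A\le0.4\,\omega_B+O(1/n),\qquad \omega_B\le0.44\,\omega_A+O(1/n).\tag{6}$$

Hence, up to $O(1/n)$, the means equal constants $a$ on $A$ and $b$ on $B$. These solve (4) with errors $O(1/n)$ inside the hyperbolic tangents.

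Suppose that $|a|\le0.705$ or $|b|\le0.705$. Restrict the Jacobian of (2) to the directed edges inside the corresponding clique. All its row sums are at least $2(1-0.705^2)-O(1/n)>1$. Raising these messages by any sufficiently small common amount thus gives a vector to which (M) applies, and the fixed point is unstable.

So $|a|,|b|>0.705$ at a stable fixed point. If $a<0<b$, then $t=\operatorname{atanh}b$ satisfies $2\tanh t-t=\theta-0.44a+O(1/n)>0.69$, contradicting (5). Every stable fixed point therefore lies in one of the three boxes. Hence $\mathbf S=\{p,q,r\}$, and (R1) and (R2) hold.

**Step 3: the threshold conditions.** On either isolated clique, both boxes $0.8\le\pm u_{ij}/J\le1$ are invariant, because $\tanh(1.6-0.44)>0.82$. Each contains a fixed point by Brouwer's theorem, which gives (T1).

If one patch is flipped, the other sees a uniform effective field of magnitude $\tilde\theta\ge0.39+0.4\cdot0.84>0.72$. After exchanging the states if necessary, this field is positive.

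Let this clique have $L$ nodes. Its greatest and least fixed points are the limits of BP from $u\equiv\pm J$, so they are uniform. Their cavity fields solve

$$h=\tilde\theta+(L-2)f(h).$$

Convexity of $\operatorname{atanh}$ on $[0,1)$ gives $(L-2)f(t)\le2.2\tanh t$ for $t\ge0$. By (5), there is no solution with $h\le0$. Concavity of $f$ on $[0,\infty)$ allows only one positive solution. The greatest and least fixed points thus coincide, which gives (T2).

Both arguments have slack, so $J$ lies strictly between the two thresholds.

**Step 4: the reference means.** Under either reading, $m$ takes constant values $(m_A,m_B)$ on the patches and is continuous in $\theta$. Let $I(t)=\int_0^t\operatorname{atanh}z\,dz$ and

$$\varphi(a,b)=1.1\big(I(a)-1.1a^2-\theta a\big)+I(b)-b^2+\theta b-0.44\,ab .$$

A global minimizer of $\varphi$ on $[-1,1]^2$ is interior and solves (4). The second-order conditions give $a^2,b^2\ge1/2$, and (5) excludes $a<0<b$. The minimizer is not $r^*$ either, because for $r^*=(a,b)$,

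$$\varphi(r^*)-\varphi(-r^*)=2\theta(1.1|a|-|b|)>0 .$$

So only $p^*$ and $q^*$ can be global minimizers. We claim:

**(L)** If $n\to\infty$ and $\theta_n\to\theta$, every limit point of $(m_A,m_B)$ lies in the convex hull of the global minimizers of $\varphi$ at $\theta$.

First take $m$ from (RSB). At each of $p,q,r$, each of the $O(n^2)$ edges has covariance $O(J)$ and mutual information $O(J^2)$. Therefore $\mathcal F_B^k=100n\,\varphi(k^*)-N\ln2+O(1)$. The weights of non-minimizers tend to zero, which proves (L).

For the true means we use the standard Curie–Weiss argument (cf. Ellis and Newman, 1978). The ten group averages $a_g,b_g$ of the variables take polynomially many values. By Stirling's formula, their probabilities are proportional to $\exp(-100n\,\Psi+O(\ln n))$, where

$$\Psi=\frac15\sum_{g=1}^5\big(1.1I(a_g)+I(b_g)-0.44a_gb_g\big)-1.21\bar a^2-\bar b^2-1.1\theta\bar a+\theta\bar b$$

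and bars denote averages over $g$. The group averages thus concentrate near the minimizers of $\Psi$. These are interior stationary points, and their oscillations satisfy (6) without error terms. They are therefore constant on each patch, where $\Psi=\varphi$. This again proves (L).

**Step 5: comparing $p^*$ and $q^*$.** Write $-s$ and $v$ for the $B$-coordinates of $p^*$ and $q^*$.

On $[0.9,1)$, the function $\operatorname{atanh}a-2.2a$ is increasing and strictly convex, and it runs from below $-0.5$ to $\infty$. Its inverse $\alpha$ is therefore strictly concave, with values in $[0.9,1)$. This is the mean-field form of the concavity of Griffiths et al. (1970).

Put $G(b)=\min_{0.9\le a\le1}\varphi(a,b)$. The minimum is attained at $a=\alpha(\theta+0.4b)$. Thus $G(-s)=\varphi(p^*)$, $G(v)=\varphi(q^*)$ and $G'(-s)=G'(v)=0$. The function $D(b)=G(b)-G(-b)$ satisfies $D(0)=0$ and

$$D'(b)=2\theta-0.44\big[\alpha(\theta+0.4b)+\alpha(\theta-0.4b)\big],$$

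so it is strictly convex on $[0,1)$. If $p^*$ is a global minimizer, then $D(s)\ge0$. If $q^*$ is one, then $D(v)\le0$. This has three consequences.

- At $\theta=0.39$ we have $D'\le0.78-0.792<0$, so $q^*$ is the only global minimizer.
- At $\theta=0.44$ we have $D'>0$, so $p^*$ is the only global minimizer.
- If both are global minimizers, then $s>v$. Indeed, $s<v$ would give $D(s)<(s/v)D(v)\le0$. And $s=v$ would give $D(v)=D'(v)=0$, forcing $D(0)>0$.

**Step 6: choice of $\theta$.** By (L) and Step 5, $m_B>0.9$ at $\theta=0.39$ and $m_B<-0.9$ at $\theta=0.44$. By continuity we can choose $\theta_n$ with $m_B=-1/n$. Pass to a subsequence along which $\theta_n$ converges and $(m_A,m_B)\to m^*$.

The $B$-coordinate of $m^*$ is zero. So (L) forces both $p^*$ and $q^*$ to be global minimizers at the limiting field, and

$$m^*=\frac{v\,p^*+s\,q^*}{s+v}.$$

In particular, $m_A>0>m_B$ for large $n$ in the subsequence, so $m$ is state-preserving. Since $m^*-p^*=(s/v)(q^*-m^*)\ne0$,

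$$\frac{E_P(p)}{E_P(q)}\ \longrightarrow\ \Big(\frac sv\Big)^2>1 .$$

Finally, we show that the constant $1/2$ is optimal. Under (RSB), $w_r\to0$ uniformly in $\theta$. The weight $W=1-w_q$ moves continuously from $o(1)$ to $1-o(1)$ as $\theta$ crosses $[0.39,0.44]$. Given $W_0\in(0,1/2)$, choose $\theta_n$ with $W=W_0$. The error ratio then tends to $\big((1-W_0)/W_0\big)^2>1$. ∎
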